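\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tL}{\tilde L}
\newcommand{\norm}[1]{\left\|#1\right\|}
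\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title{Local LeadVR: The Communication-Sample Dependence\\ under Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all workers sample from one distribution, variance-reduced local methods reach the optimal statistical rate in a number of rounds that does not grow with the sample size $N$. We determine what remains of this when the distributions differ. Say that the workers have \emph{overlap} $\alpha$ if, on average, a worker's distribution contains an $\alpha$-fraction of the global mixture. The worker need not know which samples form that fraction. For smooth convex losses, we prove that
\[
\Theta\left(1+\frac{\log N}{\log\frac1{1-\alpha}}\right)
\]
rounds are necessary and sufficient, for $2\le M\le N^{1/4}$ workers and $\alpha\ge N^{-1/16}$. Any constant overlap therefore reduces the $N^{1/4}$ rounds of Minibatch Accelerated SGD to $\Theta(\log N)$. The upper bound is attained by a new method, Local LeadVR, and the lower bound holds for all randomized first-order algorithms. For workers that mix finitely many latent subpopulations in fixed proportions, we classify every mixing matrix: the round complexity is $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N^{1/4})$, and nothing else occurs.
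\end{abstract}

\section{Introduction}
Training on many workers pays off only if they can use all their data while synchronizing rarely. For smooth convex losses, $N$ samples permit an excess loss of order $1/\sqrt N$ and no better \citep{ny}. Following \citet{mixvr}, we write $R_{\min}$ for the least number of communication rounds in which $M$ workers can attain this rate.

The standard baseline is Minibatch Accelerated SGD (ASGD) \citep{lan,dekel}. After $R$ rounds its error is of order
\[
\underbrace{\frac1{R^2}}_{\text{optimization error}}+\underbrace{\frac{\sigma}{\sqrt N}}_{\text{statistical error}},
\]
so it needs $N^{1/4}$ rounds. Local MixVR \citep{mixvr} evaluates each sample at two points and needs only $O(M)$ rounds, however large $N$ is. That guarantee assumes that all workers sample from the same distribution. If instead their data are unrelated, the $1/R^2$ term is unavoidable \citep{as,wps}.

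Federated data often lie between these extremes: every site sees the same kinds of examples, but in different proportions. The usual measures of heterogeneity do not capture this. Gradient dissimilarity and Hessian dissimilarity can both be of constant order when two workers draw $90\%$ of their samples from a common source. Bounds in terms of these measures then improve on $N^{1/4}$ by at most a constant factor. This leaves a basic question: \emph{for which data distributions must communication grow with $N$, and how fast?}

The random-function model of Local MixVR lets us measure heterogeneity on the distributions themselves, without reference to the loss. Let worker $i$ sample from $\D_i$, and let $\D=\frac1M\sum_i\D_i$. We say that the workers have \emph{overlap $\alpha$} if there are $\alpha_1,\dots,\alpha_M\in[0,1]$ with
\begin{equation}\label{eq:overlap}
\D_i\ge\alpha_i\D\quad\text{as measures},\qquad \frac1M\sum_{i=1}^M\alpha_i=\alpha .
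\end{equation}
Identical distributions have overlap $1$. Shuffling an $\alpha$-fraction of arbitrary data among the workers gives overlap $\alpha$. Some of the $\alpha_i$ may be zero.

\begin{table}[t]
\centering\footnotesize
\caption{\small Rounds needed for error $O(1/\sqrt N)$ when $2\le M\le N^{1/4}$ and $\alpha\ge N^{-1/16}$. Rows marked $\dagger$ concern a regularized objective with exact full gradients. Rows marked $\ddagger$ show what the cited results give when we specialize them to \eqref{eq:overlap}.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Data}&\textbf{Rounds}\\
\midrule
Local MixVR \citep{mixvr}&identical&$O(M)$\\
Distributed SVRG$^\dagger$ \citep{lee}&identical&$O(1)$\\
Minibatch ASGD \citep{lan}&arbitrary&$O(N^{1/4})$\\
Gradient sliding$^{\dagger\ddagger}$ \citep{sliding}&overlap $\alpha$&$\tilde O(1+\sqrt{1-\alpha}\,N^{1/4})$\\
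Fixed Bregman preconditioner$^{\dagger\ddagger}$ \citep{lfn}&overlap $\alpha$&$O(M\alpha^{-1}\log N)$\\
\midrule
Local LeadVR (Theorem~\ref{thm:upper})&overlap $\alpha$&$O(1+\log N/\log\frac1{1-\alpha})$\\
Lower bound (Theorem~\ref{thm:lower})&overlap $\alpha$&$\Omega(1+\log N/\log\frac1{1-\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

We show that $\alpha$ determines the worst-case $R_{\min}$ up to a constant factor (Table~\ref{tab}). The method that attains it, Local LeadVR, combines three techniques:
\begin{itemize}
\item \textbf{Damped drift correction:} One worker, the leader, uses its own loss to precondition a global minibatch gradient, with a step matched to the overlap.
\item \textbf{Random leadership:} The leader is redrawn with probability equal to the step size. This removes the factor $M$ in the bound for a fixed leader.
\item \textbf{Recursive local solver:} The leader runs a recursive gradient estimator with geometrically growing steps, and uses each sample at only two points.
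\end{itemize}

\paragraph{Our Contributions:}
\begin{itemize}
\item \textbf{Optimal Communication under Overlap.} We prove $R_{\min}=\Theta(1+\log N/\log\frac1{1-\alpha})$ (Theorem~\ref{thm:law}). For constant $\alpha<1$, this is exponentially below $N^{1/4}$, the best stochastic guarantee we know of in this setting. No bound on gradient or Hessian dissimilarity is assumed, and no logarithm is lost in the statistical rate.
\item \textbf{Limits of Sample-Independent Communication.} Our lower bound holds for random smooth convex functions with sample reuse. It shows that a constant number of rounds suffices in the worst case only if $1-\alpha\le N^{-\Omega(1)}$. It also rules out acceleration: for small $\alpha$, the factor $1/\alpha$ cannot be improved.
\item \textbf{A Trichotomy.} Suppose the workers mix finitely many latent subpopulations in fixed proportions. Then $R_{\min}=\Theta(1)$ if some worker has the global proportions. Otherwise, $R_{\min}=\Theta(\log N)$ if some worker sees every subpopulation, and $R_{\min}=\Theta(N^{1/4})$ if none does (Theorem~\ref{thm:tri}).
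\end{itemize}

\paragraph{Related Work.}
For identical distributions, \citet{wbss} determine the min-max rate, up to logarithms, for general bounded-variance oracles. They note that repeated access to samples circumvents their lower bound. Methods that use such access include Distributed SVRG \citep{lee}, minibatch-prox \citep{wws} and Local MixVR; \citet{nov} treat the interpolation regime. \citet{lee} already obtain a constant number of rounds for regularized empirical risk minimization, when the active worker can sample the global data. For unrelated data, lower bounds come from splitting a chain between workers \citep{as,wps}. The first and last cases of our trichotomy extend these two known phenomena. The logarithmic regime, its dependence on $\alpha$, and the completeness of the classification are new.

Partial overlap is familiar from experiments \citep{zhao,scaffold}. \citet{li} show that shuffling an $\alpha$-fraction of the data multiplies the squared gradient dissimilarity by at most $(1-\alpha)^2$. Latent mixtures were used as a model of federated data by \citet{marfoq}.

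Preconditioning by a local loss goes back to DANE \citep{dane}. \citet{spag} analyze it for identically distributed data through relative smoothness \citep{bbt,lfn}. \citet{kj} take proximal steps on random workers under Hessian similarity. \citet{drag} and \citet{ao} show that relative smoothness does not permit acceleration. Their bounds count single gradient queries, whereas ours must withstand polynomially many adaptive queries in each round.

\paragraph{Settings.}
Let $f_i(\bx)=\E_{\bz\sim\D_i}f(\bx;\bz)$, assumed finite. The goal is to minimize $f=\frac1M\sum_if_i$ over $\mathbb R^d$. In each of $R$ rounds, each worker draws $K=\lfloor N/(MR)\rfloor$ independent samples. Samples are accessed only through queries: a worker names one of its own samples $\bz$ and a point $\bx$, and receives $f(\bx;\bz)$ and $\nabla f(\bx;\bz)$. The workers communicate at the end of each round.

Local LeadVR queries a sample at most twice, and each worker sends at most one vector per round. The lower bounds allow much more. Algorithms may be randomized, may share everything they have observed, and may reuse old samples. Each worker may make $N^{10}$ queries per round; the exponent is immaterial.

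Fix a sufficiently large universal constant $C_0$. For a class of instances, $R_{\min}$ is the least $R\ge1$ for which some algorithm guarantees
\[
\E f(\bx_{\rm out})-f(\bx^\star)\le C_0\,\sigma D_1/\sqrt N
\]
throughout the class, in every dimension. The algorithm is given $L,\sigma,D_1$ and the $\alpha_i$, or the mixing matrix in Theorem~\ref{thm:tri}.

\paragraph{Assumptions.}
The following hold for all $\bx,\by,\bz$ and $i$, with $L,\sigma,D_1>0$.

\smallskip\noindent\textbf{Convexity}: $f(\cdot;\bz)$ is convex, and $f$ has a minimizer $\bx^\star$ within distance $D_1$ of the initial point $\bx_1$.

\noindent\textbf{Bounded Variance}: $\E_{\bz\sim\D_i}\norm{\nabla f(\bx;\bz)-\nabla f_i(\bx)}^2\le\sigma^2$.

\noindent\textbf{Smoothness}: $\norm{\nabla f(\bx;\bz)-\nabla f(\by;\bz)}\le L\norm{\bx-\by}$.

\smallskip\noindent\textbf{Notation:} Norms are Euclidean and logarithms are natural. The Bregman divergence of $h$ is $B_h(\bx,\by)=h(\bx)-h(\by)-\ip{\nabla h(\by)}{\bx-\by}$. We put $\tL=3L$ and $H=\min\{LD_1^2,\sigma D_1\}$.

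\section{Local LeadVR}
With heterogeneous data, a worker's gradient difference $\nabla f(\bx;\bz)-\nabla f(\by;\bz)$ is a biased estimate of $\nabla f(\bx)-\nabla f(\by)$. Local LeadVR does not try to make this bias small. It uses the fact that $B_{f(\cdot;\bz)}\ge0$ for every sample, so that an inequality between distributions gives the same inequality between Bregman divergences.

A \emph{leader rule of level $a\in(0,1]$} consists of a distribution $\pi$ on the workers and scalings $s_i\in(0,2]$, for $i$ in the support of $\pi$, such that
\begin{equation}\label{eq:rule}
s_i\D_i\ge a\D\quad\text{whenever }\pi_i>0,\qquad\sum_i\pi_is_i\D_i\le\D .
\end{equation}
If all $\alpha_i$ equal $\alpha$, we can take $\pi$ uniform, $s_i=1$ and $a=\alpha$. In general, overlap $\alpha>0$ gives a rule with $a\ge\alpha/2$ and $1-a\le2(1-\alpha)$ (Lemma~\ref{lem:rule}). For $\lambda\in(0,L]$, define
\[
f_\lambda(\bx)=f(\bx)+\tfrac\lambda2\norm{\bx-\bx_1}^2,\qquad h_i(\bx)=s_if_i(\bx)+\tfrac\lambda2\norm{\bx-\bx_1}^2,
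\]
and let $\bx^\circ$ minimize $f_\lambda$. Then \eqref{eq:rule} implies (Lemma~\ref{lem:breg})
\begin{equation}\label{eq:breg}
B_{h_i}\ge aB_{f_\lambda}\quad\text{whenever }\pi_i>0,\qquad\E_{i\sim\pi}B_{h_i}\le B_{f_\lambda}.
\end{equation}

\paragraph{I. Damped Drift Correction.}
At iteration $t$, all workers compute a minibatch estimate $\bg_t$ of $\nabla f_\lambda(\bx_t)$. The leader $i$ then approximately minimizes
\[
p_t\ip{\bg_t}{\bx-\bx_t}+B_{h_i}(\bx,\bx_t).
\]
By the first inequality in \eqref{eq:breg}, any step $p_t\le a$ is safe, whatever the condition number $L/\lambda$. Without noise, it decreases $B_{h_i}(\bx^\circ,\cdot)$ by at least $p_tB_{f_\lambda}(\bx^\circ,\bx_t)$.

\paragraph{II. Random Leadership.}
This decrease may be small compared with $B_{h_i}(\bx^\circ,\bx_t)$, because one worker can weight part of the data $M$ times more heavily than $\D$ does. A fresh random leader has no such excess on average, by the second inequality in \eqref{eq:breg}. However, changing the leader also changes the potential. We therefore redraw the leader only with probability $p_t$. In expectation, this replaces the potential $\Psi$ by at most $(1-p_t)\Psi+p_tB_{f_\lambda}(\bx^\circ,\bx_t)$. The step then removes the second term, which leaves a contraction by $1-p_t$.

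\paragraph{III. Recursive Local Solver.}
The argument needs the leader's subproblem to be solved to a small \emph{gradient}. Converting a function-value guarantee into a gradient guarantee would cost $(L/\lambda)^2\approx N$ local samples, more than a worker has. We use the SARAH estimator \citep{sarah}, which is the gradient estimator of Local MixVR with its momentum parameter set to zero. We start from a tiny step and increase it geometrically (Algorithm~\ref{alg:local}). This makes the cost nearly linear in $L/\lambda$.

\begin{algorithm}[t]
\caption{$\textsc{Solve}(i,\bx,\bv_0)$, run by worker $i$ within one round}\label{alg:local}
\begin{algorithmic}[1]\small
\State $X\gets\tL/(\lambda\epsilon)$,\quad $\mu\gets1/(64X\log X)$,\quad $\eta_k\gets\mu(1+\mu)^k/\tL$,\quad $\bw_0\gets\bx$
\State Let $J$ be the least integer with $\sum_{k<J}\eta_k\ge\log(1/\mu)/\lambda$
\For{$k=0,\dots,J-1$}
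\State $\bw_{k+1}\gets\bw_k-\eta_k\bv_k$, and sample $\bz_k\sim\D_i$
\State $\bv_{k+1}\gets\bv_k+s_i\big(\nabla f(\bw_{k+1};\bz_k)-\nabla f(\bw_k;\bz_k)\big)+\lambda(\bw_{k+1}-\bw_k)$
\EndFor
\State \textbf{return} $\bw_J$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Local LeadVR}\label{alg:main}
\begin{algorithmic}[1]\small
\State \textbf{Input:} $\bx_1$; leader rule $(\pi,s)$ of level $a$; parameters $\lambda,\epsilon$; rounds $R=4T$
\State $p\gets a$ if $a\ge\frac12$, and $p\gets a/2$ otherwise; draw $i_0\sim\pi$
\State $p_t\gets p$ for $t\le T$;\quad $u_t\gets\lceil8/a\rceil+t-T-1$ and $p_t\gets4/u_t$ for $t>T$
\For{$t=1,\dots,2T$}
\State With probability $p_t$ draw $i_t\sim\pi$; otherwise $i_t\gets i_{t-1}$
\State $\bg_t\gets\lambda(\bx_t-\bx_1)+\frac1{MK}\sum_{i=1}^M\sum_{k=1}^K\nabla f(\bx_t;\bz^{(i)}_{t,k})$, with $\bz^{(i)}_{t,k}\sim\D_i$\Comment{one round}
\State $\bx_{t+1}\gets\textsc{Solve}(i_t,\bx_t,p_t\bg_t)$\Comment{one round}
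\EndFor
\State \textbf{return} $\bx_{\rm out}=\sum_{t=T+1}^{2T}u_t\bx_{t+1}\big/\sum_{t=T+1}^{2T}u_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Local LeadVR.}
Algorithm~\ref{alg:main} gives the full method. Its steps are first constant and then decreasing, as in \citet{stich}. We now state its guarantees.

\begin{lemma}[Local Error]\label{lem:local}
Let $0<\lambda\le L$ and $0<\epsilon\le1/64$. Put $\phi(\bw)=\ip{\bv_0}{\bw-\bx}+B_{h_i}(\bw,\bx)$ and $\Gamma=\phi(\bx)-\min\phi$. Algorithm~\ref{alg:local} uses $J\le256X\log^2X$ samples, and
\[
\E\norm{\nabla\phi(\bw_J)}^2\le\epsilon\lambda\Gamma .
\]
\end{lemma}

\begin{remark}
The variance $\sigma^2$ does not appear in this bound. Additive noise enters only through $\bg_t$, where it is averaged over all $M$ workers.
\end{remark}

\begin{theorem}\label{thm:upper}
Suppose a leader rule of level $a$ is given. Let $R=4T$ for an integer $T\ge8/a$, and let $0<\lambda\le L$ and $0<\epsilon\le1/T^2$. If $K\ge256X\log^2X$, where $X=3L/(\lambda\epsilon)$, then Algorithm~\ref{alg:main} satisfies
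\[
\E f(\bx_{\rm out})-f(\bx^\star)\le12LD_1^2\max\{1-p,\epsilon\}^{R/8}+\frac{\lambda D_1^2}2+\frac{2080\,\sigma^2}{\lambda MKR}.
\]
\end{theorem}

\begin{remark}\label{rem:approx}
For $\lambda=64\sigma/(D_1\sqrt N)$, the last two terms are $O(\sigma D_1/\sqrt N)$, with no dependence on the overlap. The overlap also need not be exact. The theorem holds unchanged if the first condition in \eqref{eq:rule} is relaxed to $s_i\D_i+\mathcal E_i\ge a\D$, for measures $\mathcal E_i$ of mass at most $(1-a)\lambda/L$. For example, Gaussians with identity covariance and boundedly shifted means have unbounded density ratios, yet need only $e^{O(\sqrt{\log N})}$ rounds when $M\le N^{1/4}$ (Appendix~\ref{app:overlap}).
\end{remark}

\section{Lower Bounds and Round Complexity}
The classical lower bounds for heterogeneous data withhold some links of a chain from each worker. Overlap rules this out: every kind of sample that one worker sees also reaches the others, polynomially many times per round. The relevant information must therefore be hidden among decoys.

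We hide a path in a tree of polynomial degree, whose edges are labeled by codewords. A sample picks a level and a bit position. At \emph{every} node of that level, it recommends a value for that bit of the next edge. Recommendations off the path are uniformly random. On the path they are biased toward the truth, except that for some workers the true and false recommendations balance exactly. Such a worker is \emph{blind} at that level and cannot pass it without communicating. False recommendations penalize the true path, so the weights of the levels must decay for the path to remain worth following. A decay factor of $(1-\alpha)^{O(1)}$ per level suffices.

The construction draws on pointer chasing \citep{nw}, planted biases \citep{shamir}, and local smoothing of hard nonsmooth functions \citep{gn}.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $M\ge2$ and $\alpha\in(0,1)$. Consider any randomized $R$-round algorithm in which each worker makes at most $Q/(MR)$ queries per round, where $Q\ge MR$. There is an instance satisfying our assumptions, with $\D_i\ge\alpha\D_j$ for all $i,j$, on which
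\[
\E f(\bx_{\rm out})-f(\bx^\star)\ge\frac{c\,H\,(1-\alpha)^{100R}}{R^3\log Q}.
\]
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the round complexity.

\begin{theorem}[Round Complexity under Overlap]\label{thm:law}
Fix $L,\sigma,D_1$. For all sufficiently large $N$, all $2\le M\le N^{1/4}$ and all $\alpha\in[N^{-1/16},1]$, the class of instances with overlap $\alpha$ has
\[
R_{\min}=\Theta\left(1+\frac{\log N}{\log\frac1{1-\alpha}}\right).
\]
The implied constants are universal, and the fraction is read as $0$ when $\alpha=1$.
\end{theorem}

\begin{remark}
For $\alpha\le1/2$, this is $\Theta(\alpha^{-1}\log N)$, independently of $M$. The hard instances behind Theorem~\ref{thm:law} have dimension at most $N$.
\end{remark}

Theorem~\ref{thm:law} concerns the worst distributions of a given overlap. The next result treats each pattern of heterogeneity separately. Let $W$ be an $M\times C$ matrix whose rows $W_i$ are probability vectors. Let $\bar W=\frac1M\sum_iW_i$, and discard zero columns so that $\bar W$ is positive. An instance has \emph{mixing matrix $W$} if $\D_i=\sum_cW_{ic}\mathcal Q_c$ for some distributions $\mathcal Q_1,\dots,\mathcal Q_C$. The components are latent: a query returns no component label.

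\begin{theorem}[Trichotomy]\label{thm:tri}
Fix $W,L,\sigma,D_1$. As $N\to\infty$, the class of instances with mixing matrix $W$ has
\[
R_{\min}=\begin{cases}
\Theta(1)&\text{if some row of $W$ equals $\bar W$},\\
\Theta(\log N)&\text{if no row equals $\bar W$, but some row has no zero entry},\\
\Theta(N^{1/4})&\text{if every row has a zero entry}.
\end{cases}
\]
The implied constants may depend on $W,L,\sigma,D_1$.
\end{theorem}

\section{Conclusions and Future Work}
Sample-independent communication is fragile. It is lost under any fixed perturbation of the proportions that leaves no worker with the global mixture. The cost, however, is only logarithmic in $N$ as long as one worker sees every subpopulation. Beyond that point, Minibatch ASGD is optimal in its dependence on $N$.

Several questions remain. We have not optimized the ranges $M\le N^{1/4}$ and $\alpha\ge N^{-1/16}$, and we do not determine how $\alpha^{-1}\log N$ turns into $N^{1/4}$ for smaller overlaps. Local LeadVR needs lower bounds on the overlaps, and it would be useful to adapt to them. Finally, our lower bounds concern first-order access to samples. Workers that can inspect their samples and learn importance weights may do better on structured data.

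\begin{thebibliography}{99}\small
\bibitem[Aguirre and Ostrovskii(2026)]{ao} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem[Arjevani and Shamir(2015)]{as} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Bauschke et~al.(2017)]{bbt} H.~Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity. \emph{Math. Oper. Res.}, 2017.
\bibitem[Dahan et~al.(2026)]{mixvr} T.~Dahan, B.~Hamoud, R.~Reshef, M.~Jaggi, and K.~Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.
\bibitem[Dekel et~al.(2012)]{dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
\bibitem[Dragomir et~al.(2022)]{drag} R.-A. Dragomir, A.~Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 2022.
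\bibitem[Guzm\'an and Nemirovski(2015)]{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem[Hendrikx et~al.(2020)]{spag} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. \emph{ICML}, 2020.
\bibitem[Karimireddy et~al.(2020)]{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem[Khaled and Jin(2023)]{kj} A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. \emph{ICLR}, 2023.
\bibitem[Kovalev et~al.(2022)]{sliding} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. \emph{NeurIPS}, 2022.
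\bibitem[Lan(2012)]{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem[Lee et~al.(2015)]{lee} J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.
\bibitem[Li et~al.(2024)]{li} B.~Li, Y.~Esfandiari, M.~N. Schmidt, T.~S. Alstr{\o}m, and S.~U. Stich. Synthetic data shuffling accelerates the convergence of federated learning under data heterogeneity. \emph{TMLR}, 2024.
\bibitem[Lu et~al.(2018)]{lfn} H.~Lu, R.~Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 2018.
\bibitem[Marfoq et~al.(2021)]{marfoq} O.~Marfoq, G.~Neglia, A.~Bellet, L.~Kameni, and R.~Vidal. Federated multi-task learning under a mixture of distributions. \emph{NeurIPS}, 2021.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
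\bibitem[Nguyen et~al.(2017)]{sarah} L.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Nisan and Wigderson(1993)]{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem[Novoselov et~al.(2026)]{nov} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
\bibitem[Shamir(2014)]{shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem[Shamir et~al.(2014)]{dane} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Stich(2019)]{stich} S.~U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
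\bibitem[Wang et~al.(2017)]{wws} J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. \emph{COLT}, 2017.
\bibitem[Woodworth et~al.(2020)]{wps} B.~Woodworth, K.~K. Patel, and N.~Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
\bibitem[Woodworth et~al.(2021)]{wbss} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem[Zhao et~al.(2018)]{zhao} Y.~Zhao, M.~Li, L.~Lai, N.~Suda, D.~Civin, and V.~Chandra. Federated learning with non-IID data. arXiv:1806.00582, 2018.
\end{thebibliography}

\appendix
\section{Implications of the Overlap Assumption}\label{app:overlap}

\begin{lemma}\label{lem:rule}
Overlap $\alpha>0$ gives a leader rule of level $a$ with $a\ge\alpha/2$ and $1-a\le2(1-\alpha)$.
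\end{lemma}
\begin{proof}
Let $I=\{i:\alpha_i\ge\alpha/2\}$ and $a=\frac1M\sum_{i\in I}\alpha_i$, so that $\alpha/2\le a\le\alpha$. For $i\in I$, put $\pi_i=\alpha_i/(Ma)$ and $s_i=a/\alpha_i\le2$. Then $s_i\D_i\ge a\D$ and $\sum_i\pi_is_i\D_i=\frac1M\sum_{i\in I}\D_i\le\D$. For $i\notin I$ we have $\alpha_i\le\frac12\le1-\alpha_i$. Hence $\alpha-a\le1-\alpha$.
\end{proof}

\begin{lemma}\label{lem:breg}
A leader rule satisfies \eqref{eq:breg}. This remains true under the relaxation in Remark~\ref{rem:approx}.
\end{lemma}
\begin{proof}
Fix $\bx,\by$, and let $\delta=\frac12\norm{\bx-\by}^2$. The function $\bz\mapsto B_{f(\cdot;\bz)}(\bx,\by)$ takes values in $[0,L\delta]$. Its integrals under $\D_i$ and $\D$ are $B_{f_i}(\bx,\by)$ and $B_f(\bx,\by)$. Integrating it against the two inequalities between measures gives
\[
aB_f\le s_iB_{f_i}+(1-a)\lambda\delta,\qquad\sum_i\pi_is_iB_{f_i}\le B_f .
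\]
Add $a\lambda\delta$ to both sides of the first inequality, and $\lambda\delta$ to both sides of the second.
\end{proof}

The analysis below uses \eqref{eq:rule} only through \eqref{eq:breg}, which justifies the relaxation in Remark~\ref{rem:approx}. In the Gaussian example, let the means be within distance $b$ of each other. Take $\pi$ uniform, $s_i=1$, $\mathcal E_i=(a\D-\D_i)_+$ and $\log(1/a)=b^2/2+b\sqrt{2\log N}$. Under $\D_j$, the variable $\log(d\D_j/d\D_i)$ is Gaussian with mean at most $b^2/2$ and variance at most $b^2$. So $\mathcal E_i$ has mass at most $\max_j\D_j\{d\D_j/d\D_i>1/a\}\le1/N$. For large $N$, the parameters of Appendix~\ref{app:rounds} then give $O(a^{-1}\log N)$ rounds.

\section{Error Bound}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\bar\eta=\sum_{k<J}\eta_k$, so that $\tL\bar\eta=(1+\mu)^J-1$.

\paragraph{Step 1: the step sizes.}
Since $X\ge192$, we have $\log(1/\mu)\le3\log X$. Put $Y=(\tL/\lambda)\log(1/\mu)\ge1$. By the minimality of $J$,
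\[
\tL\bar\eta\le(1+\mu)(1+Y)-1\le2Y\le6X\log X .
\]
Hence $\mu\tL\bar\eta\le1/8$, and $\tL\eta_k\le\mu(1+\tL\bar\eta)\le1$ for $k<J$. Moreover,
\[
J=\frac{\log(1+\tL\bar\eta)}{\log(1+\mu)}\le\frac2\mu\log(7X\log X)\le\frac{4\log X}\mu=256X\log^2X .
\]

\paragraph{Step 2: the estimator decays.}
Let $\bu_k=\bv_{k+1}-\bv_k$. It is the difference of the gradients, at $\bw_{k+1}$ and $\bw_k$, of a $\lambda$-strongly convex and $\tL$-smooth function. Put $b_k=\ip{\bu_k}{\bw_{k+1}-\bw_k}=-\eta_k\ip{\bu_k}{\bv_k}$. Co-coercivity gives $\norm{\bu_k}^2\le\tL b_k$, and strong convexity gives $b_k\ge\lambda\eta_k^2\norm{\bv_k}^2$. Since $\tL\eta_k\le1$,
\[
\norm{\bv_{k+1}}^2=\norm{\bv_k}^2-2b_k/\eta_k+\norm{\bu_k}^2\le\norm{\bv_k}^2-b_k/\eta_k .
\]
Consequently, along every sample path,
\begin{equation}\label{eq:decay}
\norm{\bv_J}^2\le e^{-\lambda\bar\eta}\norm{\bv_0}^2\le\mu\norm{\bv_0}^2,\qquad
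\norm{\bu_k}^2\le\tL\eta_k\big(\norm{\bv_k}^2-\norm{\bv_{k+1}}^2\big).
\end{equation}

\paragraph{Step 3: the estimator is accurate.}
Let $\be_k=\bv_k-\nabla\phi(\bw_k)$. Then $\be_0=0$, and $\be_{k+1}-\be_k$ is $\bu_k$ minus its conditional mean. So $(\be_k)$ is a martingale, $\E\norm{\be_k}^2$ is nondecreasing, and $\E\norm{\be_J}^2\le\sum_{k<J}\E\norm{\bu_k}^2$. Put $Z=\sum_{k<J}\eta_k\E\norm{\bv_k}^2$. Sum the second inequality of \eqref{eq:decay} by parts, using $\tL\eta_0=\mu$ and $\eta_k-\eta_{k-1}\le\mu\eta_k$:
\begin{equation}\label{eq:eJ}
\E\norm{\be_J}^2\le\mu\norm{\bv_0}^2+\mu\tL Z .
\end{equation}
Since $\phi$ is $\tL$-smooth, $\norm{\bv_0}^2\le2\tL\Gamma$ and
\[
\phi(\bw_{k+1})-\phi(\bw_k)\le-\tfrac{\eta_k}2\norm{\bv_k}^2+\eta_k\ip{\be_k}{\bv_k}\le-\tfrac{\eta_k}4\norm{\bv_k}^2+\eta_k\norm{\be_k}^2 .
\]
Summing gives $Z\le4\Gamma+4\bar\eta\,\E\norm{\be_J}^2$. Substituting in \eqref{eq:eJ} and using $4\mu\tL\bar\eta\le\frac12$, we get $\E\norm{\be_J}^2\le12\mu\tL\Gamma$. Finally,
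\[
\E\norm{\nabla\phi(\bw_J)}^2\le2\E\norm{\bv_J}^2+2\E\norm{\be_J}^2\le28\mu\tL\Gamma\le\epsilon\lambda\Gamma .\qedhere
\]
\end{proof}

\section{Convergence Bounds}
For the iterates of Algorithm~\ref{alg:main}, define
\[
\Psi_t=\E B_{h_{i_{t-1}}}(\bx^\circ,\bx_t),\qquad\Delta_t=\E f_\lambda(\bx_t)-f_\lambda(\bx^\circ),\qquad\V=\frac{\sigma^2}{\lambda MK}.
\]
Under the conditions of Theorem~\ref{thm:upper}, each step satisfies either $p_t\le a/2$ or $\frac12\le p_t\le a$. Also $p\ge4/T$ and $u_t<2T$, so $p_t\ge2/T$ and $\epsilon\le p_t^2/4$ for all $t$. Since $T\ge8$, Lemma~\ref{lem:local} applies.

\begin{lemma}\label{lem:step}
Under the conditions of Theorem~\ref{thm:upper}, for every $t\le2T$,
\[
(1-p_t/2)\Psi_{t+1}+p_t\Delta_{t+1}\le(1-p_t)\Psi_t+2\epsilon\Delta_t+5p_t^2\V .
\]
\end{lemma}
\begin{proof}
Write $h=h_{i_t}$, $\bx=\bx_t$ and $\bx^+=\bx_{t+1}$. Let $\bxi=\bg_t-\nabla f_\lambda(\bx)$. Given the past and $i_t$, it has mean zero and second moment at most $\lambda\V$. Let
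\[
\br=\nabla\phi(\bx^+)=p_t\bg_t+\nabla h(\bx^+)-\nabla h(\bx)
\]
be the residual of the local solver.

\paragraph{Step 1: the residual.}
By $B_h\ge p_tB_{f_\lambda}$ and the strong convexity of $f_\lambda$,
\begin{align*}
\Gamma&=\max_\bw\big\{p_t\ip{\bg_t}{\bx-\bw}-B_h(\bw,\bx)\big\}\le p_t\max_\bw\big\{f_\lambda(\bx)-f_\lambda(\bw)+\ip\bxi{\bx-\bw}\big\}\\
&\le p_t\Big(f_\lambda(\bx)-f_\lambda(\bx^\circ)+\ip\bxi{\bx-\bx^\circ}+\tfrac1{2\lambda}\norm\bxi^2\Big).
\end{align*}
Lemma~\ref{lem:local} therefore gives
\begin{equation}\label{eq:res}
\frac{\E\norm\br^2}{p_t\lambda}\le\epsilon\Big(\Delta_t+\frac\V2\Big).
\end{equation}

\paragraph{Step 2: the change of leader.}
Expanding the definitions gives the three-point identities
\begin{align*}
\ip{\nabla h(\bx^+)-\nabla h(\bx)}{\bx^\circ-\bx^+}&=B_h(\bx^\circ,\bx)-B_h(\bx^\circ,\bx^+)-B_h(\bx^+,\bx),\\
\ip{\nabla f_\lambda(\bx)}{\bx^+-\bx^\circ}&=f_\lambda(\bx^+)-f_\lambda(\bx^\circ)-B_{f_\lambda}(\bx^+,\bx)+B_{f_\lambda}(\bx^\circ,\bx).
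\end{align*}
Put $G=B_h(\bx^+,\bx)-p_tB_{f_\lambda}(\bx^+,\bx)\ge0$. By the definition of $\br$, the identities combine to
\begin{multline*}
B_h(\bx^\circ,\bx^+)+p_t\big(f_\lambda(\bx^+)-f_\lambda(\bx^\circ)\big)\\
=B_h(\bx^\circ,\bx)-p_tB_{f_\lambda}(\bx^\circ,\bx)-G+\ip{\br-p_t\bxi}{\bx^+-\bx^\circ}.
\end{multline*}
The coin flip and the fresh draw from $\pi$ are independent of $(\bx,i_{t-1})$. So \eqref{eq:breg} gives $\E B_h(\bx^\circ,\bx)\le(1-p_t)\Psi_t+p_t\E B_{f_\lambda}(\bx^\circ,\bx)$. Therefore
\begin{equation}\label{eq:core}
\Psi_{t+1}+p_t\Delta_{t+1}\le(1-p_t)\Psi_t-\E G+\E\ip{\br-p_t\bxi}{\bx^+-\bx^\circ}.
\end{equation}

\paragraph{Step 3: the noise.}
For any random vector $\bv$, Young's inequality and the strong convexity of $h$ give
\begin{equation}\label{eq:young}
\E\ip\bv{\bx^+-\bx^\circ}\le\frac{\E\norm\bv^2}{p_t\lambda}+\frac{p_t}2\Psi_{t+1}.
\end{equation}
If $p_t\ge\frac12$, take $\bv=\br-p_t\bxi$. By \eqref{eq:res}, the first term on the right is at most $2\epsilon\Delta_t+(\epsilon+2p_t)\V\le2\epsilon\Delta_t+5p_t^2\V$. The claim follows from \eqref{eq:core}.

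If $p_t\le a/2$, then $G\ge\frac12B_h(\bx^+,\bx)\ge\frac\lambda4\norm{\bx^+-\bx}^2$. Since $\E\ip\bxi{\bx-\bx^\circ}=0$,
\[
-p_t\E\ip\bxi{\bx^+-\bx^\circ}=-p_t\E\ip\bxi{\bx^+-\bx}\le p_t^2\V+\E G .
\]
The claim follows from \eqref{eq:core}, \eqref{eq:res}, and \eqref{eq:young} with $\bv=\br$.
\end{proof}

\section{Loss Bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $U_t=(1-p/2)\Psi_t+p\Delta_t$. From $f_\lambda(\bx^\circ)\le f_\lambda(\bx^\star)$ we get $\norm{\bx^\circ-\bx_1}\le D_1$, and hence $U_1\le3LD_1^2$.

\paragraph{Constant steps.}
Put $\rho=\max\{1-p,\epsilon\}^{1/2}$. We have $\sqrt{1-p}\le1-p/2$ and $\sqrt\epsilon\le p/2$. These give $1-p\le\rho(1-p/2)$, $2\epsilon\le\rho p$ and $\rho\le1-p/2$. So Lemma~\ref{lem:step} yields $U_{t+1}\le\rho U_t+5p^2\V$ for $t\le T$, and
\[
U_{T+1}\le3LD_1^2\rho^T+10p\V .
\]

\paragraph{Decreasing steps.}
For $t>T$ write $u=u_t\ge8$, so that $p_t=4/u$ and $2\epsilon\le8/u^2$. Multiplying Lemma~\ref{lem:step} by $u(u-3)$ gives
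\[
(u-2)(u-3)\Psi_{t+1}+4(u-3)\Delta_{t+1}\le(u-3)(u-4)\Psi_t+8\Delta_t+80\V .
\]
The terms in $\Psi$ telescope. Let $u_\ast=u_{T+1}=\lceil8/a\rceil$, so that $u_\ast\le T$ and $4\le pu_\ast\le9$. Summing, and using $4(u-3)-8\ge u$, we obtain
\[
\sum_{t=T+1}^{2T}u_t\Delta_{t+1}\le u_\ast^2\Psi_{T+1}+8\Delta_{T+1}+80T\V\le2u_\ast^2U_{T+1}+80T\V .
\]
The weights $u_t$ sum to at least $T^2/2$. By Jensen's inequality,
\[
\E f_\lambda(\bx_{\rm out})-f_\lambda(\bx^\circ)\le\frac{4u_\ast^2}{T^2}U_{T+1}+\frac{160\V}T\le12LD_1^2\rho^T+\frac{520\V}T .
\]
To finish, use $f\le f_\lambda$, $f_\lambda(\bx^\circ)\le f(\bx^\star)+\lambda D_1^2/2$ and $T=R/4$.
\end{proof}

\section{Lower Bound Constructions}
Throughout, $\bx_1=0$, and each worker makes at most $Q/(MR)$ queries per round. The loss depends on a string $\omega=(\omega_1,\dots,\omega_n)$ of independent uniform symbols from a finite alphabet $\A$. We call $1,\dots,n$ \emph{levels}. We take $n=mR$ and split the levels into $R$ consecutive \emph{blocks} of length $m$. We bound the error on average over $\omega$, which gives the same bound for some fixed $\omega$.

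\subsection{One Block per Round}
We regard each answer to a worker as a function of the query point, of $\omega$, and of a seed attached to the sample. The seeds are independent of $\omega$.

\begin{lemma}\label{lem:hybrid}
Suppose that, for each worker and each block, there are a level $b$ in the block and a surrogate answer with the following properties. The surrogate depends only on the query point, the seed and $\omega_{<b}$. For any fixed values of these three, it differs from the true answer with probability at most $\eta$ over $\omega_{\ge b}$. Then there is a random point $\tilde\bx$, independent of $\omega_n$, with $\Pr(\bx_{\rm out}\ne\tilde\bx)\le Q\eta$.
\end{lemma}
\begin{proof}
Fix the seeds and the algorithm's randomness. Run the algorithm, answering worker $i$ in round $r$ by its surrogate for block $r$, whose level we call $b(i,r)$. (Extend the algorithm arbitrarily to transcripts on which it is undefined.) Let $\tilde\bx$ be the output. It depends only on $\omega_{<n}$.

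In this run, all answers before round $r$ depend only on the symbols in the first $r-1$ blocks. By induction on the queries within a round, every query of worker $i$ in round $r$ is a function of $\omega_{<b(i,r)}$. Its surrogate and true answers therefore differ with probability at most $\eta$. With probability at least $1-Q\eta$, they agree at every query of this run. In that case the true run coincides with it.
\end{proof}

\subsection{A Path Hidden among Decoys}
A sample has a uniformly random level $j\in[n]$ and a type $\chi\in\{+1,-1,0\}$. Let $P^\pm_{ij}$ be the probability that $\chi=\pm1$ for worker $i$, given the level $j$. Let $P^\pm_j=\frac1M\sum_iP_{ij}^\pm$. Worker $i$ is \emph{blind} at level $j$ if $P^+_{ij}=P^-_{ij}$. Given $j$, the remaining parts of a sample will be independent of $\chi$ and have the same law for all workers.

\begin{lemma}\label{lem:tree}
Suppose that every worker is blind at some level of every block. Suppose also that $P_j^+-P_j^-\ge\beta$ and $P_j^-\le\theta$ for all $j$, where $\beta,\theta>0$. Put
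\[
q=\frac\beta{\beta+8\theta},\qquad\gamma=\frac{\beta q^n}{96n},\qquad k=\left\lceil8\log\frac{4Q}\gamma\right\rceil .
\]
For every algorithm there is an instance with these type probabilities, satisfying our assumptions in dimension $O((nk)^3/\gamma^2)$, on which the expected excess loss is at least $H\gamma^2/(2nk)$.
\end{lemma}

\begin{proof}
We build an unscaled instance and rescale it at the end.

\paragraph{Step 1: the polytope.}
Let $\A\subset\{\pm1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, a ball of radius $k/4$ covers at most an $e^{-k/8}$ fraction of the cube. Hence $|\A|\ge e^{k/8}\ge4Q/\gamma$.

A \emph{node of level $j$} is a string $v\in\A^{j-1}$. For every node $v$, position $l\in[k]$ and sign $s$, choose a unit vector $\be(v,l,s)$, so that distinct triples have inner product at most $\gamma/(nk)$ in absolute value. There are at most $2nk2^{nk}$ triples. By Hoeffding's inequality and a union bound, normalized random sign vectors work in dimension $O((nk)^3/\gamma^2)$. For $w\in\A^n$, put
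\[
\Phi(w)=\sum_{j=1}^n\sum_{l=1}^k\be(w_{<j},l,w_{j,l}),\qquad\PP=\operatorname{conv}\{\Phi(w):w\in\A^n\}.
\]
Then $\norm{\Phi(w)}^2\le2nk$. Let $\Pi$ be the projection onto $\PP$. For each $\bx$, fix a distribution $\nu_\bx$ on $\A^n$ with $\Pi\bx=\E_{w\sim\nu_\bx}\Phi(w)$, say the one of least Euclidean norm. None of these objects depends on $\omega$. For any distribution $\nu$ on $\A^n$ and any node $v$ of level $j$,
\begin{equation}\label{eq:read}
\big|\ip{\be(v,l,s)}{\E_\nu\Phi}-\nu\{w_{<j}=v,\ w_{j,l}=s\}\big|\le\gamma .
\end{equation}

\paragraph{Step 2: the losses.}
A sample is $\bz=(j,\chi,l,S)$. Here $l$ is uniform in $[k]$, and $S$ is a table of independent uniform signs indexed by the nodes of level $j$. If $\chi=0$, put $\psi_\bz=0$. Otherwise, let $S'$ be $S$ with its entry at the node $\omega_{<j}$ overwritten by $\chi\omega_{j,l}$, and put
\[
\psi_\bz(\bu)=q^j\max\Big\{3\gamma,\ \max_{v\in\A^{j-1}}\ip{\be(v,l,-S'_v)}\bu\Big\}.
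\]
Each $\psi_\bz$ is convex, nonnegative and $1$-Lipschitz. The loss is the Moreau envelope
\begin{equation}\label{eq:moreau}
f(\bx;\bz)=\min_{\bu\in\PP}\Big\{\psi_\bz(\bu)+\frac1{2\gamma}\norm{\bx-\bu}^2\Big\}.
\end{equation}
It is convex and $\gamma^{-1}$-smooth, with gradient $(\bx-\bu_\bz(\bx))/\gamma$, where $\bu_\bz(\bx)$ attains the minimum. The optimality condition reads $\bu_\bz(\bx)=\Pi(\bx-\gamma\bg)$ for a subgradient $\bg$ of $\psi_\bz$. Hence
\begin{equation}\label{eq:near}
\norm{\bu_\bz(\bx)-\Pi\bx}\le\gamma .
\end{equation}
All sample gradients at $\bx$ thus lie within distance $1$ of $(\bx-\Pi\bx)/\gamma$, so the variance is at most $1$. The function $f$ is coercive, and a minimizer satisfies $\bx^\star=\E_{\bz\sim\D}\bu_\bz(\bx^\star)\in\PP$. So $\norm{\bx^\star}\le\sqrt{2nk}$.

\paragraph{Step 3: a good point must follow the path.}
Fix $\bx$, and let $\tau_j=\nu_\bx\{w_{\le j}=\omega_{\le j}\}$, so that $1=\tau_0\ge\dots\ge\tau_n$. Let
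\[
\delta_j=\frac1k\sum_{l=1}^k\nu_\bx\{w_{<j}=\omega_{<j},\ w_{j,l}\ne\omega_{j,l}\}.
\]
The distance of the code gives $\delta_j\ge(\tau_{j-1}-\tau_j)/4$. In the maximum defining $\psi_\bz(\Pi\bx)$, keep only $v=\omega_{<j}$ and apply \eqref{eq:read}. Averaged over $l$, the probability appearing there is $\delta_j$ if $\chi=+1$, and $\tau_{j-1}-\delta_j$ if $\chi=-1$. Also $f(\bx;\bz)\ge\psi_\bz(\Pi\bx)-\gamma$ by \eqref{eq:near}. Therefore
\[
f(\bx)\ge\frac1n\sum_{j=1}^nq^j\big[(P_j^+-P_j^-)\delta_j+P_j^-\tau_{j-1}\big]-2\gamma .
\]
Next apply \eqref{eq:read} to the point mass at $\omega$. It gives $\psi_\bz(\Phi(\omega))\le q^j\mathbf 1\{\chi=-1\}+3\gamma$, and so
\[
f(\bx^\star)\le f(\Phi(\omega))\le\frac1n\sum_{j=1}^nq^jP_j^-+3\gamma .
\]
Subtracting,
\[
f(\bx)-f(\bx^\star)\ge\frac1n\sum_{j=1}^nq^j\Big[\frac\beta4(\tau_{j-1}-\tau_j)-\theta(1-\tau_{j-1})\Big]-5\gamma .
\]
Write $1-\tau_{j-1}=\sum_{j'<j}(\tau_{j'-1}-\tau_{j'})$ and exchange the sums. The choice of $q$ gives $\theta\sum_{j>j'}q^j\le\beta q^{j'}/8$. Hence
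\begin{equation}\label{eq:gap}
f(\bx)-f(\bx^\star)\ge\frac\beta{8n}\sum_{j=1}^nq^j(\tau_{j-1}-\tau_j)-5\gamma\ge12\gamma(1-\tau_n)-5\gamma .
\end{equation}

\paragraph{Step 4: a query reads few nodes.}
Call a node $v$ of level $j$ \emph{heavy} for $\bx$ if $\nu_\bx\{w_{<j}=v\}>\gamma$. Each level has at most $1/\gamma$ heavy nodes. If $v$ is not heavy and $\norm{\bu-\Pi\bx}\le\gamma$, then \eqref{eq:read} gives $\ip{\be(v,l,\pm1)}\bu\le3\gamma$. So the table entry at $v$ does not affect $\psi_\bz(\bu)$. By \eqref{eq:near}, the minimum in \eqref{eq:moreau} is attained at such a $\bu$ for every table. Thus the value and gradient at $\bx$ depend on the table only through its entries at heavy nodes.

\paragraph{Step 5: the surrogates.}
Suppose worker $i$ is blind at level $j$. Given $j$, $l$ and $\chi\ne0$, the sign $\chi$ is uniform, so $S'$ is a uniform table for every $\omega$. We may therefore skip the overwriting at each worker's blind levels. This does not change the law of its sample functions, or of the run.

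For a blind level $b$ of worker $i$, let the surrogate skip the overwriting at all levels $j\ge b$. It depends on $\omega$ only through $\omega_{<b}$, and it is exact for samples of level $j\le b$. For $j>b$, it is exact unless $\omega_{<j}$ is heavy for the query. That requires $\omega_b$ to be the $b$-th symbol of one of at most $1/\gamma$ fixed nodes. So Lemma~\ref{lem:hybrid} applies with $\eta=1/(\gamma|\A|)\le1/(4Q)$.

Since $\tilde\bx$ is independent of $\omega_n$, we have $\E\,\nu_{\tilde\bx}\{w_n=\omega_n\}=1/|\A|\le\frac14$. At $\bx=\bx_{\rm out}$ it follows that $\E\tau_n\le\frac12$. By \eqref{eq:gap}, the expected excess loss is at least $\gamma$.

\paragraph{Step 6: scaling.}
Replace the loss by $\frac{H\gamma}{2nk}f(\sqrt{2nk}\,\bx/D_1;\bz)$. The minimizers now have norm at most $D_1$, the smoothness is at most $H/D_1^2\le L$, and the variance is at most $H^2/D_1^2\le\sigma^2$. The expected excess loss is at least $H\gamma^2/(2nk)$.
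\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=2$. For worker $i$ at level $j$, give the types $(+1,-1,0)$ the probabilities
\[
\Big(\frac\alpha4,\ \frac\alpha4,\ 1-\frac\alpha2\Big)\quad\text{if $i+j$ is even},\qquad
\Big(\frac14,\ \frac\alpha4,\ \frac{3-\alpha}4\Big)\quad\text{if $i+j$ is odd}.
\]
Each vector is at least $\alpha$ times the other, coordinate by coordinate. The only case that is not immediate is $\frac{3-\alpha}4\ge\alpha(1-\frac\alpha2)$, which is equivalent to $(1-\alpha)(3-2\alpha)\ge0$. So $\D_i\ge\alpha\D_{i'}$ for all $i,i'$.

Every worker is blind at one level of each block. At each level, at least a third of the workers use the second vector. Thus Lemma~\ref{lem:tree} applies with $n=2R$, $\beta=(1-\alpha)/12$ and $\theta=\alpha/4$. By Bernoulli's inequality,
\[
\frac1q=1+\frac{24\alpha}{1-\alpha}\le(1-\alpha)^{-24},\qquad\text{so}\qquad\gamma\ge\frac{(1-\alpha)^{49R}}{2304R}.
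\]
Since $Q\ge2R$, we have $k=O(\log Q+R\log\frac1{1-\alpha})=O((1-\alpha)^{-R}\log Q)$. Substituting into $H\gamma^2/(2nk)$ proves the theorem.
\end{proof}

\subsection{Every Worker Misses a Component}
The next construction adapts the split chain of \citet{as} to an arbitrary pattern of zeros.

\begin{lemma}\label{lem:chain}
Suppose every row of $W$ has a zero entry, and let $w_0=\min_c\bar W_c$. Every algorithm has expected excess loss at least $Hw_0/(128C^2R^2)$ on some instance with mixing matrix $W$.
\end{lemma}
\begin{proof}
Note that $C\ge2$. Take $m=C$, $\gamma=1/(4n)$ and $|\A|\ge32n^2Q$. Index the coordinates by $[n]\times\A$. Let $\PP$ be the set of $\bu\ge0$ with $\sum_{w\in\A}u_{j,w}\le1$ for every $j$, and let $\Pi$ be the projection onto it. Put $\tau_0=1$ and $\tau_j(\bx)=x_{j,\omega_j}$. Let $\mathcal Q_c$ be the point mass at $c$, and define
\[
\mathcal K_c=\{\bu\in\PP:\ \tau_{j-1}(\bu)-\tau_j(\bu)\le\gamma\ \text{ for all }j\equiv c\bmod C\},\qquad f(\bx;c)=\tfrac12\operatorname{dist}(\bx,\mathcal K_c)^2 .
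\]
These losses are convex and $1$-smooth. Their gradients lie within $\sqrt n$ of $\bx$, so the variance is at most $n$. They all vanish at the point of $\PP$ with every $\tau_j=1$, which has norm $\sqrt n$.

Each block contains a level $b$ whose component worker $i$ never samples. Let the surrogate keep only the constraints with $j<b$, and let $\bu$ be the projection of the query onto this larger set. For this worker's samples, the dropped constraints have $j>b$. Hence the answers agree if $\tau_{j'}(\bu)\le\gamma$ for all $j'\ge b$. Since $\bu$ does not depend on $\omega_{\ge b}$, each such $\tau_{j'}(\bu)$ has mean at most $1/|\A|$. By Markov's inequality, Lemma~\ref{lem:hybrid} applies with $\eta=n/(\gamma|\A|)\le1/(8Q)$. Likewise, $\Pr(\tau_n(\Pi\tilde\bx)>\frac14)\le4/|\A|\le\frac18$.

So, with probability at least $\frac12$, the output $\bx$ has $\tau_n(\Pi\bx)\le\frac14$. Consider such an output. If $\operatorname{dist}(\bx,\PP)\ge\frac14$, then $f(\bx)\ge\frac1{32}$. Otherwise $\tau_n(\bx)\le\frac12$, and the violations $\delta_j=(\tau_{j-1}(\bx)-\tau_j(\bx)-\gamma)_+$ sum to at least $\frac14$. The chain constraints of one set $\mathcal K_c$ involve disjoint sets of at most two coordinates. Therefore $f(\bx;c)\ge\frac14\sum_{j\equiv c}\delta_j^2$, and
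\[
f(\bx)\ge\frac{w_0}4\sum_{j=1}^n\delta_j^2\ge\frac{w_0}{64n}.
\]
The expected excess loss is thus at least $w_0/(128n)$. The rescaled loss $\frac Hnf(\sqrt n\,\bx/D_1;c)$ satisfies our assumptions and gives the claim, since $n=CR$.
\end{proof}

\section{Round Complexity}\label{app:rounds}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
Write $\Lambda=\log\frac1{1-\alpha}$, and note that $\Lambda\ge\alpha\ge N^{-1/16}$.

\paragraph{Upper bound.}
Use the rule of Lemma~\ref{lem:rule}, with
\[
\lambda=\frac{64\sigma}{D_1\sqrt N},\qquad\epsilon=N^{-1/7},\qquad T=\left\lceil\max\left\{\frac8a,\ 14,\ \frac{2\log N}{\log\frac1{1-p}}\right\}\right\rceil .
\]
If $\alpha\ge\frac34$, then $1-a\le2(1-\alpha)\le\sqrt{1-\alpha}\le\frac12$. So $p=a$ and $\log\frac1{1-p}\ge\Lambda/2$. If $\alpha<\frac34$, then $\Lambda\le2\alpha$, so $a\ge p\ge\alpha/4\ge\Lambda/8$. In both cases $T=O(1+\log N/\Lambda)$.

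In particular $T=O(N^{1/16}\log N)$, so $\epsilon\le1/T^2$ for large $N$. Also $X=O(N^{9/14})$ and $K=\Omega(N^{11/16}/\log N)$, where $\frac9{14}<\frac{11}{16}$. Thus Theorem~\ref{thm:upper} applies for large $N$, and $MKR\ge N/2$. It bounds the excess loss by $12LD_1^2/N+97\sigma D_1/\sqrt N$, which is at most $C_0\sigma D_1/\sqrt N$.

\paragraph{Lower bound.}
Suppose $1\le R\le\log N/(400\Lambda)$. Then $(1-\alpha)^{100R}\ge N^{-1/4}$ and $R\le N^{1/16}\log N$, and we may take $Q=N^{11}$. Theorem~\ref{thm:lower} gives an excess loss of $\Omega(HN^{-7/16}/\log^4N)$. This exceeds $C_0\sigma D_1/\sqrt N$ for large $N$. Hence $R_{\min}\ge\max\{1,\log N/(400\Lambda)\}$. The dimension used is $O(R^5N^{1/4}\log^3N)$, which is at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
We prove the upper bounds first.
\begin{itemize}
\item If $W_i=\bar W$, then $\D_i=\D$. The point mass at $i$, with $s_i=1$, is a leader rule of level $1$. The parameters above give $T=14$.
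\item If $W_i$ has no zero entry, then $\D_i\ge(\min_cW_{ic})\D$. The overlap is a positive constant, and Theorem~\ref{thm:law} gives $O(\log N)$ rounds.
\item For every $W$, the global minibatch gradient is unbiased for $\nabla f$, with variance at most $\sigma^2/(MK)$. With $R$ such gradients, accelerated SGD has expected excess loss $O(LD_1^2/R^2+\sigma D_1/\sqrt{MKR})$ \citep{lan}. So $O(N^{1/4})$ rounds suffice.
\end{itemize}

For the lower bounds it suffices to consider $R\le\sqrt N$, so we may take $Q=N^{11}$. If every row has a zero entry, Lemma~\ref{lem:chain} gives $R_{\min}=\Omega(N^{1/4})$.

Finally, suppose that no row equals $\bar W$. Two distinct probability vectors are linearly independent. So for each $i$ there is $\varphi^{(i)}\in[-1,1]^C$ with
\[
\ip{W_i}{\varphi^{(i)}}=0,\qquad\ip{\bar W}{\varphi^{(i)}}>0 .
\]
Take $m=M$, and let $i(j)\in[M]$ be congruent to $j$ modulo $M$. Under $\mathcal Q_c$, draw $(j,l,S)$ as in Lemma~\ref{lem:tree}, and let $\chi=\pm1$ with probability $(1\pm\varphi_c^{(i(j))})/2$. The resulting instance has mixing matrix $W$, and worker $i(j)$ is blind at level $j$. Lemma~\ref{lem:tree} applies with $\beta=\min_i\ip{\bar W}{\varphi^{(i)}}$ and $\theta=\frac12$. It gives an excess loss of at least $He^{-C_WR}/\log N$, where $C_W$ depends only on $W$. Hence $R_{\min}=\Omega(\log N)$.
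\end{proof}

\end{document}
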